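# One Reduction for Model Checking Second-Order Hyperproperties on Tree-Shaped and Acyclic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Frenkel, and Rohde determined the complexity of model checking a fixed Hyper²LTL formula on tree-shaped and on acyclic Kripke structures, where set quantifiers range over sets of traces of the structure. The fixpoint fragment is P-complete on trees and EXP-complete on acyclic structures. Formulas with $k$ second-order quantifier alternations give problems complete for level $k+1$ of the polynomial hierarchy and of the weak exponential hierarchy, respectively. We give a short, self-contained proof of this classification. The four original reductions are replaced by one, in which traces are the cells of a Turing machine tableau and two closure rules compute the tableau.

## 1 Introduction

Hyperproperties [5] relate several executions of a system. HyperLTL [4] specifies them by quantifying over traces. Its extension Hyper²LTL, due to Beutner et al. [1], also quantifies over sets of traces, which is needed for properties such as common knowledge. Model checking is undecidable for this logic, even in the fragment where every set is a least fixpoint. A monitor, however, only holds finitely many traces, which it stores in a tree or in an acyclic graph. For these structures, Finkbeiner, Frenkel, and Rohde [9] established the results in Table 1.

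| | Tree-shaped | Acyclic | |
|---|---|---|---|
| Fixpoint Hyper²LTL$_{fp}$ | P-complete | EXP-complete | Thm. 1 |
| $\Sigma_k$-Hyper²LTL | $\Sigma^p_{k+1}$-complete | $\Sigma^{EXP}_{k+1}$-complete | Thm. 2 |
| $\Pi_k$-Hyper²LTL | $\Pi^p_{k+1}$-complete | $\Pi^{EXP}_{k+1}$-complete | Thm. 2 |
| Hyper²LTL | in PSPACE | in EXPSPACE | Cor. 1 |

*Table 1. The classification of [9]. The formula is fixed and the structure is the input. The index $k\ge0$ counts second-order quantifier alternations.*

Most of the work in [9] goes into the lower bounds. These use four separate reductions, from Horn satisfiability, Succinct Circuit Value, QBF, and acceptance by alternating machines. The second builds four successive fixpoints. The last represents a computation by its transitions and write operations, so the formula must check that a set describes a legal path and must find the latest write to each tape cell.

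We prove all of Table 1 with a single construction, based on three observations.

1. If a trace records a time, a tape position, and a symbol, then two closure rules derive the tableau of a run. The structure only has to supply the first row and all candidates for later rows. A tree does this for polynomial time, and a small acyclic structure does it for exponential time.
2. The alternating set quantifiers only have to supply the *choices* of the machine. Every set of traces can be read as a sequence of choices, so no legality check is needed.
3. A trace is in the least fixpoint iff it is in every closed set. The fixpoint can therefore be absorbed by a final universal quantifier block. The other half of each hierarchy follows by negation.

Beyond textbook facts about Turing machines, we use no earlier results. We do not treat the additional results of [9] in which the formula is part of the input.

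**Related Work.** Bonakdarpour and Finkbeiner [2] studied HyperLTL on the same two classes of structures, and Frenkel and Zimmermann [10] studied Hyper²LTL on arbitrary finite-state systems. The closest work is [9]. We keep its algorithm for the fixpoint fragment. Binary time stamps and tape positions on traces, and the LTL formula for incrementing them, also appear in its last reduction.

Our other ingredients are classical. Tableaux go back to Cook [6]. Deriving them by Horn rules is the usual way to show that Datalog is P-hard in data complexity and, with binary counters, EXP-hard in program complexity; see Dantsin et al. [7]. Second-order quantifiers were matched with nondeterminism and alternation by Fagin [8] and Stockmeyer [12]. Gottlob, Leone, and Veith [11] give a general account of exponential jumps caused by succinctness. Our contribution is the combination of these ideas into one reduction for all the lower bounds of Table 1.

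## 2 Preliminaries

**Kripke Structures.** A Kripke structure $K$ over a finite set $AP$ of propositions is a finite directed graph with an initial state, in which every state has a successor and a label in $2^{AP}$. We ignore unreachable states. The set $\mathit{Traces}(K)$ consists of the label sequences of the infinite paths from the initial state. A *sink* is a state whose only successor is itself. We call $K$ *acyclic* if the loops at sinks are its only cycles. It is *tree-shaped* if, moreover, deleting these loops leaves a tree rooted at the initial state.

**Hyper²LTL.** Formulas are generated by

$$\psi ::= a_\pi \mid \neg\psi \mid \psi\lor\psi \mid \bigcirc\psi \mid \psi\,\mathcal U\,\psi, \qquad \varphi ::= QX.\,\varphi \mid Q\pi\in X.\,\varphi \mid \psi,$$

where $a\in AP$ and $Q\in\{\exists,\forall\}$. As in [9], set variables $X$ range over the subsets of $\mathit{Traces}(K)$, and the reserved variable $\mathfrak G$ denotes $\mathit{Traces}(K)$ itself. The quantifier-free part $\psi$ is an LTL formula, read synchronously on the chosen traces, in which $a_\pi$ says that $a$ currently holds on $\pi$. We use the derived operators $\Diamond$ (eventually) and $\Box$ (globally).

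**Second-Order Quantifier Alternations.** A formula belongs to $\Sigma_k$-Hyper²LTL if its set quantifiers form $k+1$ alternating blocks, the first of them existential. Trace quantifiers may occur anywhere in the prefix and are not counted. The fragment $\Pi_k$-Hyper²LTL is dual. Dualizing all quantifiers and negating $\psi$ negates a formula and exchanges the two fragments.

**Syntactic Sugar.** Membership is expressed by
$$\pi\triangleright X \;:=\; \exists\pi'\in X.\bigwedge_{a\in AP}\Box(a_\pi\leftrightarrow a_{\pi'}).$$
Trace quantifiers under Boolean connectives can be moved outwards by the usual prenex rules, provided that they range over *nonempty* sets. We will ensure this when we apply these rules.

**Fixpoint Hyper²LTL.** In Fixpoint Hyper²LTL$_{fp}$, set quantifiers are replaced by binders $(X,\curlyvee,\varphi_{fp})$. Here $\varphi_{fp}$ is a conjunction of *rules*

$$\forall\pi_1\in X_1\dots\forall\pi_q\in X_q.\ \psi\to\pi_e\triangleright X,$$

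where $\psi$ is quantifier-free, $1\le e\le q$, and each $X_i$ is $\mathfrak G$, $X$, or a previously bound variable. The binder assigns to $X$ the least set that satisfies the rules.

**Turing Machines.** Let $r\ge1$, and let $Q_1,\dots,Q_r$ be alternating quantifiers. An *$r$-phase machine* is an alternating Turing machine [3] whose states carry a phase $h\in\{1,\dots,r\}$ that never decreases. States of phase $h$ are existential or universal according to $Q_h$. For $Q_1=\exists$, such machines define $\Sigma^p_r$ when all paths halt in polynomial time, and $\Sigma^{EXP}_r$ when all paths halt in time $2^{n^{O(1)}}$. For $Q_1=\forall$, they define the complementary classes $\Pi^p_r$ and $\Pi^{EXP}_r$. We treat deterministic machines, which define P and EXP, as the case $r=0$. Each of these classes has a complete language under logspace reductions, namely its bounded acceptance problem.

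We use the standard normal form. There is one two-way infinite tape, the head moves at most one cell per step, and halting configurations repeat forever. If $r\ge1$, each pair of a state and a scanned symbol has two possibly equal transitions, numbered $0$ and $1$.

**Problem Statement.** The problem MC[$\mathcal F$, Tree] asks whether $K\models\varphi$, for a sentence $\varphi$ of the fragment $\mathcal F$ and a tree-shaped $K$. The problem MC[$\mathcal F$, Acyclic] is analogous. All bounds concern data complexity: an upper bound holds for every fixed $\varphi\in\mathcal F$, and a lower bound holds for some fixed $\varphi\in\mathcal F$. Our reductions run in logarithmic space for trees and in polynomial time for acyclic structures.

## 3 Encoding Computations by Traces

Fix a machine $M$ with $r\ge0$ phases that runs in polynomial or exponential time. For an input $w$, put $\ell=d\lceil\log_2(|w|+2)\rceil$ in the polynomial case and $\ell=(|w|+2)^d$ in the exponential case, and let $N=2^\ell$. We choose the constant $d$ so that $|w|<N/4$ and every path of $M$ on $w$ halts in fewer than $N/4$ steps.

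### 3.1 The tableau

Let $\Gamma$ consist of the tape symbols and the pairs of a state and a tape symbol. A configuration is a map $\mathbb Z\to\Gamma$ in which the unique pair marks the head. In the initial configuration $c_0$, the head is on cell $N/2$, where $w$ begins.

A *choice sequence* is a map $\{1,\dots,N-1\}\to\{0,1\}$. A tuple $y=(y_1,\dots,y_r)$ of choice sequences determines a run $c_0,\dots,c_{N-1}$: if $c_{i-1}$ is in phase $h$, then step $i$ takes transition $y_h(i)$. For $r=0$, the tuple is empty and the run is the unique run of $M$.

**Observation 1.** *$M$ accepts $w$ iff $Q_1y_1\dots Q_ry_r$: the run determined by $y$ accepts.*

Indeed, in the acceptance game of $M$ the moves of phase $h$ are consecutive and belong to one player, who may as well announce them all when the phase begins. Every possible sequence of such moves is given by some $y_h$, and the bits of $y_h$ at steps outside phase $h$ are never read.

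Write $y(i)=(y_1(i),\dots,y_r(i))$. There is a function $f:\Gamma^3\times\{0,1\}^r\to\Gamma$, depending only on $M$, such that

$$c_i(j)=f\big(c_{i-1}(j-1),\,c_{i-1}(j),\,c_{i-1}(j+1),\,y(i)\big).\tag{1}$$

If the head is on none of the three cells, then cell $j$ does not change. Otherwise the three cells show the state, its phase, and the scanned symbol, which together with $y(i)$ determine the transition.

### 3.2 The structure

Let $AP=\Gamma\uplus\{t,p\}$. For $0\le i,j<N$ and $a\in\Gamma$, define the trace

$$\langle i,j,a\rangle=\emptyset\;u_0\cdots u_{\ell-1}\;\{a\}^\omega .$$

Here $u_s\subseteq\{t,p\}$ contains $t$ iff bit $s$ of $i$ is $1$, and contains $p$ iff bit $s$ of $j$ is $1$, with bit $0$ the least significant. The trace represents the claim that at *time* $i$, cell $j$ contains $a$. We take the true claims about time $0$ and all claims about later times:

$$T_w=\{\langle0,j,c_0(j)\rangle \mid 0\le j<N\}\;\cup\;\{\langle i,j,a\rangle \mid 0<i<N,\ 0\le j<N,\ a\in\Gamma\}.$$

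**Lemma 1.** *From $w$ one can compute a structure $K_w$ with $\mathit{Traces}(K_w)=T_w$. In the polynomial case, $K_w$ is tree-shaped and is computed in logarithmic space. In the exponential case, it is acyclic and is computed in polynomial time.*

*Proof.* In the polynomial case, take a root labeled $\emptyset$ and attach, for every trace of $T_w$, a branch of $\ell+1$ states that ends in a sink. Printing this tree only requires counters of $O(\ell)$ bits.

In the exponential case, call $\{\langle i,j,a\rangle\mid i\in I,\ j\in J\}$ a *rectangle* if $I$ and $J$ are intervals. The set $T_w$ is a union of $|\Gamma|+|w|+3$ rectangles. There is one per symbol for the positive times. At time $0$ there is one for each of the cells $N/2,\dots,N/2+|w|$, and there are two for the blanks on either side.

An interval is *dyadic* if it is obtained by fixing some number of most significant bits and leaving the others free. Every interval is the union of its maximal dyadic subintervals, of which there are at most two of each length. Each rectangle therefore splits into $O(\ell^2)$ rectangles with dyadic sides.

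In a rectangle with dyadic sides, the letters $u_0,\dots,u_{\ell-1}$ vary independently. We generate it by $\ell$ layers, where layer $s$ has one state for each of the at most four allowed values of $u_s$, followed by a final layer consisting of a sink labeled $\{a\}$. Consecutive layers are fully connected. Finally, we connect a common root labeled $\emptyset$ to the first layers of all these rectangles. ∎

### 3.3 The two rules

For $x\in\{t,p\}$, let

$$\begin{aligned}
\mathit{eq}_x(\pi,\pi')&:=\Box(x_\pi\leftrightarrow x_{\pi'}),\\
\mathit{inc}_x(\pi,\pi')&:=\bigcirc\Big((x_\pi\land\neg x_{\pi'})\ \mathcal U\ \big(\neg x_\pi\land x_{\pi'}\land\bigcirc\mathit{eq}_x(\pi,\pi')\big)\Big).
\end{aligned}$$

On $T_w$, the first formula says that $x$ encodes the same number on both traces. The second is binary increment: the number on $\pi'$ is the number on $\pi$ plus one. It does not wrap around, since $x$ is false at the sinks.

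We read an *arbitrary* set $X_h\subseteq T_w$ as a choice sequence, by setting $y_h(i)=1$ iff $X_h$ contains a trace with time $i$. For $b\in\{0,1\}^r$, let

$$\mathit{choice}_b(\pi):=\bigwedge_{h=1}^r\Big(b_h\leftrightarrow\exists\rho\in X_h.\ \mathit{eq}_t(\rho,\pi)\Big),$$

where $b_h$ is read as a truth value. If $\pi$ has time $i>0$, this says that $y(i)=b$. Equation (1) now translates into

$$\begin{aligned}
\mathit{step}:={}&\bigwedge_{e=1}^3\mathit{inc}_t(\pi_e,\pi)\ \land\ \mathit{inc}_p(\pi_1,\pi)\land\mathit{eq}_p(\pi_2,\pi)\land\mathit{inc}_p(\pi,\pi_3)\\
&\land\bigvee_{f(a_1,a_2,a_3,b)=a}\Big(\mathit{choice}_b(\pi)\land\Diamond a_\pi\land\bigwedge_{e=1}^3\Diamond(a_e)_{\pi_e}\Big).
\end{aligned}$$

Let $F\subseteq\Gamma$ be the set of pairs whose state is accepting, and define

$$\begin{aligned}
\mathit{closed}(Z):={}&\big(\forall\pi\in\mathfrak G.\ (\Box\neg t_\pi)\to\pi\triangleright Z\big)\\
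&\land\big(\forall\pi_1,\pi_2,\pi_3\in Z.\ \forall\pi\in\mathfrak G.\ \mathit{step}\to\pi\triangleright Z\big),\\
\mathit{accept}(Z):={}&\exists\pi\in Z.\bigvee_{a\in F}\Diamond a_\pi .
\end{aligned}$$

These formulas, like $AP$, depend on $M$ but not on $w$.

**Lemma 2.** *Fix $X_1,\dots,X_r\subseteq T_w$, and let $y$ be the tuple of their choice sequences. There is a least closed set $Z\subseteq T_w$, and the following are equivalent:*

1. *the run determined by $y$ accepts;*
2. *the least closed set satisfies $\mathit{accept}$;*
3. *every closed set satisfies $\mathit{accept}$.*

*Proof.* Call the set of pairs $(i,j)$ with $0\le i\le j<N-i$ the *triangle*. We claim that the least closed set is

$$D=\{\langle i,j,c_i(j)\rangle\mid (i,j)\text{ is in the triangle}\}\subseteq T_w .$$

The first rule demands exactly the traces of $D$ with time $0$. The second says that, for $0<i<N$, a set containing

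$$\langle i-1,j-1,a_1\rangle,\quad\langle i-1,j,a_2\rangle,\quad\langle i-1,j+1,a_3\rangle$$

also contains $\langle i,j,f(a_1,a_2,a_3,y(i))\rangle$. For $i>0$, the pair $(i,j)$ is in the triangle iff $(i-1,j-1)$, $(i-1,j)$, and $(i-1,j+1)$ all are. By (1), the set $D$ is therefore closed, and by induction on $i$, every closed set contains $D$. This proves the claim.

Since $\mathit{accept}$ is preserved by supersets, items 2 and 3 are equivalent. Item 2 implies item 1, because all claims in $D$ are true of the run. Conversely, an accepting run is in an accepting state at some time $i<N/4$. Its head is then on a cell $j$ with $|j-N/2|\le i$. Thus $(i,j)$ is in the triangle and $c_i(j)\in F$, which gives item 2. ∎

## 4 The Complexity of MC[Fixpoint, Tree] and MC[Fixpoint, Acyclic]

For the upper bounds in this section and the next, let $K$ be acyclic, with $n$ states and $m$ infinite paths from the initial state.

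**Observation 2.** *We have $m\le2^n$, and $m\le n$ if $K$ is tree-shaped. In time polynomial in $n+m$, one can list $\mathit{Traces}(K)$ and evaluate a fixed quantifier-free formula on any tuple of these traces.*

Indeed, a path is determined by its set of states, and in a tree by its sink. We list the paths by depth-first search and remove duplicate traces. All traces are constant from position $n$ on, so at that position $\bigcirc\psi$ and $\psi'\,\mathcal U\,\psi$ both have the value of $\psi$. The values of all subformulas at earlier positions follow by a backward pass, using $\psi'\,\mathcal U\,\psi\equiv\psi\lor(\psi'\land\bigcirc(\psi'\,\mathcal U\,\psi))$.

**Lemma 3.** *A fixed sentence of Fixpoint Hyper²LTL$_{fp}$ can be evaluated on $K$ in time polynomial in $n+m$.*

*Proof.* We evaluate recursively. At a trace quantifier, we try each of the at most $m$ traces. At a binder for $X$, we start from $X=\emptyset$ and, as long as some instance of a rule is violated, add the trace that it demands. By induction, each added trace belongs to every set that satisfies the rules, so the result is the least such set. There are at most $m$ additions, and a rule with $q$ quantifiers has at most $m^q$ instances. The recursion has constant depth, and Observation 2 handles the quantifier-free formulas. ∎

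**Theorem 1.** *In the size of the structure, MC[Fixpoint, Tree] is P-complete and MC[Fixpoint, Acyclic] is EXP-complete.*

*Proof.* Lemma 3 and the bounds on $m$ give containment. For hardness, apply Section 3 to a deterministic polynomial-time machine for a P-complete language, or to a deterministic exponential-time machine for an EXP-complete language. Since $r=0$, the formula $\mathit{choice}_b$ is an empty conjunction and $\mathit{step}$ is quantifier-free. Hence

$$(Z,\curlyvee,\mathit{closed}(Z)).\ \mathit{accept}(Z)$$

is a fixed sentence of the fixpoint fragment. By Lemma 2, it holds in $K_w$ iff the machine accepts $w$. By Lemma 1, the map $w\mapsto K_w$ is the required reduction. ∎

## 5 The Complexity of MC[Hyper²LTL, Tree] and MC[Hyper²LTL, Acyclic]

**Theorem 2.** *Let $k\ge0$. In the size of the structure:*

1. *MC[$\Sigma_k$-Hyper²LTL, Tree] is $\Sigma^p_{k+1}$-complete, and MC[$\Pi_k$-Hyper²LTL, Tree] is $\Pi^p_{k+1}$-complete.*
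2. *MC[$\Sigma_k$-Hyper²LTL, Acyclic] is $\Sigma^{EXP}_{k+1}$-complete, and MC[$\Pi_k$-Hyper²LTL, Acyclic] is $\Pi^{EXP}_{k+1}$-complete.*

We begin with containment.

**Lemma 4.** *Fix a Hyper²LTL sentence $\varphi$. In time polynomial in $n+m$, one can compute a prenex quantified Boolean formula that is true iff $K\models\varphi$, and that has the same pattern of quantifier blocks as the set quantifiers of $\varphi$.*

*Proof.* For each set variable $X$ and each $\tau\in\mathit{Traces}(K)$, introduce a Boolean variable $X_\tau$ that stands for $\tau\in X$. Let $\mathfrak G_\tau$ be the constant $\mathit{true}$. Working from the outside in, replace $QX$ by a block of quantifiers $Q$ over all $X_\tau$, and replace

$$\exists\pi\in X.\,\chi\ \text{ by }\ \bigvee_\tau\big(X_\tau\land\chi[\pi:=\tau]\big),\qquad \forall\pi\in X.\,\chi\ \text{ by }\ \bigwedge_\tau\big(\neg X_\tau\lor\chi[\pi:=\tau]\big).$$

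Then replace every instance of the quantifier-free part by its truth value (Observation 2). The result has polynomial size, because $\varphi$ is fixed, and none of its quantifiers lies under a negation. Rename the bound variables apart. We may now move to the front all copies of the block for the first set quantifier, then all copies of the block for the second, and so on. This creates no new alternation. ∎

If $\varphi$ has $k$ alternations, a $(k+1)$-phase machine can compute this formula, choose the values of block $h$ in phase $h$, and evaluate the matrix. This takes time polynomial in $n+m$, which gives the upper bounds of Theorem 2. Moreover, any quantified Boolean formula can be evaluated in space polynomial in its size, so we obtain:

**Corollary 1.** *In the size of the structure, MC[Hyper²LTL, Tree] is in PSPACE and MC[Hyper²LTL, Acyclic] is in EXPSPACE.*

### 5.1 Lower bound

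*Proof (of Theorem 2).* It remains to show hardness. Let $r=k+1$. Negation exchanges the $\Sigma_k$ and $\Pi_k$ fragments, and complementation exchanges the corresponding complexity classes. Of the two alternating prefixes $Q_1,\dots,Q_r$, it therefore suffices to treat the one with $Q_r=\forall$. Apply Section 3 to a machine $M$ with this prefix that decides a complete language for the class in question. It runs in polynomial time for item 1 and in exponential time for item 2.

Write $Q^+X$ for $QX.\,Q\rho\in X$, where $\rho$ is a fresh variable. This quantifies over the nonempty sets $X$. Consider

$$\varphi:=Q_1^+X_1\dots Q_r^+X_r.\ \forall^+Z.\ \big(\mathit{closed}(Z)\to\mathit{accept}(Z)\big).$$

The trace quantifiers inside the parentheses range over nonempty sets, so this part can be put into prenex form. Since $Q_r=\forall$, we obtain a fixed Hyper²LTL sentence with exactly $k$ second-order alternations whose first set quantifier is $Q_1$.

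Closed sets contain the traces with time $0$, so the restriction of $Z$ to nonempty sets has no effect. By Lemma 2, the subformula starting at $\forall^+Z$ holds in $K_w$ iff the choice sequences of $X_1,\dots,X_r$ determine an accepting run.

Every set has a choice sequence. Conversely, every choice sequence $y_h$ comes from a nonempty set, namely

$$\{\langle i,j,a\rangle\in T_w\mid i=0\text{ or }y_h(i)=1\}.$$

Hence $K_w\models\varphi$ iff $Q_1y_1\dots Q_ry_r$: the run determined by $y$ accepts. By Observation 1, this holds iff $M$ accepts $w$. By Lemma 1, the map $w\mapsto K_w$ is the required reduction. ∎

## 6 Conclusion

We derived all lower bounds of Table 1 from one set of traces and two closure rules. The two dimensions of the table enter the proof separately. The shape of the structure determines the length of the counters, and with it the running time of the simulated machine. The set quantifiers determine how the choices of that machine are made. The proof also shows that a single fixpoint with two rules, followed by one existential trace quantifier, is already EXP-hard on acyclic structures.
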